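\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\En}{\mathbb E_n}
\newcommand{\cD}{\mathcal D}
\newcommand{\cV}{\mathcal V}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\ls}{\mathrm{ls}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Local Optima and the Collapse of Maximum Likelihood in Reduced Rank Logistic Regression}
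\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reduced rank generalized linear models are known empirically to have many local optima in high dimensions. This paper determines when they appear and what they are, for logistic models of fixed rank with $n$ observations, $p$ Gaussian predictors and $m$ responses. For $m\ll p\ll n$ the answer is governed by $g=p^{3/2}/(n\sqrt m)$. We classify all local optima at this scale. Without signal, optima that concentrate on individual responses appear at $g=3\sqrt3/2$ and become global at $g=27/8$. With signal both thresholds remain explicit. Past the second one, the rank one maximum likelihood estimator is asymptotically orthogonal to the true loadings, although the model is correctly specified and least squares, or thresholding started at zero, can be arbitrarily accurate. When $p$ is proportional to $n$, the collapsed optima persist up to a signal level given exactly by the Sur--Chen--Cand\`es inflation factor of the likelihood ratio test.
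\end{abstract}

\section{Background}

A reduced rank model explains $m$ responses by $r$ linear combinations of $p$ predictors. Its purpose is to find features that the responses \emph{share}. Under squared error loss the rank constraint is harmless: the estimator comes from one spectral decomposition (Anderson, 1951), and every local optimum is global (Baldi and Hornik, 1989).

For discrete responses one would rather use the likelihood (Yee and Hastie, 2003) and solve
\begin{equation}\label{prob}
\max_{a,B}\ \mbox{log-likelihood}(a,B;Y,X)\quad\mbox{s.t.}\quad \rank(B)\le r,
\end{equation}
where $a$ holds the intercepts. She (2013) developed singular value thresholding algorithms for \eqref{prob} and its penalized form, and reported two empirical findings. First, outside the Gaussian model there can be many local optima of equal rank that span different subspaces, especially when $p$ is not small relative to $n$. Second, starting the algorithm at zero nevertheless tends to give a good estimate. To our knowledge neither finding has been explained. How large must $p$ be for these optima to appear? What are they? Would the global optimum be better, if we could compute it?

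We answer these questions for binary responses and Gaussian predictors. The cause is that logistic regression overfits slightly more than least squares does, by about $p^2/(2n)$ in deviance. A feature spread over many responses earns almost none of this excess, while a feature devoted to one response earns all of it. The likelihood therefore rewards features that are \emph{not} shared. The reward competes with spectral fluctuations of order $\sqrt{pm}$, and the two balance at
\[
n\asymp p^{3/2}/\sqrt m .
\]
This happens while $p/n\to0$, far from the point at which the data become separable. Sufficiently far below this sample size, and for weak signals, the global optimum is worse than the estimate obtained from zero.

Section 2 reduces \eqref{prob} to a quartic problem, classifies its local optima and treats the zero start. Section 3 considers $p$ proportional to $n$, with signals strong enough for the feature itself to be estimated. Section 4 concludes. The proofs are in the Appendix.

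\section{Rank Constrained Logistic Models with $p\ll n$}

\subsection{A quartic approximation of the deviance}

The rows $x_1,\dots,x_n$ of $X$ are i.i.d.\ $N(0,\Sigma)$, with any nonsingular $\Sigma$. Given $X$, the responses $Y_{ik}\in\{0,1\}$ are independent with
\[
\mathbb P(Y_{ik}=1\mid X)=\mu(a_k^*+x_i^T\beta_k^*),\qquad \mu(t)=1/(1+e^{-t}),
\]
and $B^*=[\beta_1^*,\dots,\beta_m^*]$ has rank at most $r$. Put $\sigma_k^2=\mu'(a_k^*)$. The signal is measured by the noncentrality matrix
\[
\Gamma=n\diag(\sigma_k)\,B^{*T}\Sigma B^*\diag(\sigma_k)\in\R^{m\times m},
\]
and $\Pi^*$ denotes the orthogonal projection onto its range. Throughout this section $r$ is fixed, $m>r$, and
\begin{equation}\label{ass}
\begin{gathered}
m\log^3n=o(p),\qquad p\log^3n=o(n),\\
\max_k|a_k^*|=O(1),\qquad \tr\Gamma=O(p^2/n+\sqrt{pm}).
\end{gathered}
\end{equation}
We write w.h.p.\ for ``with probability tending to one''.

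Let $\hat\pi_k$ be the sample mean of response $k$ and $\hat\sigma_k^2=\hat\pi_k(1-\hat\pi_k)$. Let $E$ have entries $(Y_{ik}-\hat\pi_k)/\hat\sigma_k$, let $P$ be the hat matrix of the centered design, and set
\[
M=E^TPE .
\]
The \emph{loading projection} $\Pi$ of a rank $r$ matrix $B$ is the orthogonal projection onto the row space of $B\diag(\hat\sigma_k)$. Its diagonal entries lie in $[0,1]$ and sum to $r$, and $\Pi_{kk}$ measures how much of the model is spent on response $k$. Least squares reduced rank regression of $E$ on $X$ gives $\Pi_{\ls}$, the projection onto the top $r$ eigenvectors of $M$.

Let $\cD(\Pi)$ be the largest reduction in deviance, relative to the intercept-only fit, among all fits whose standardized rows lie in the range of $\Pi$. A \emph{local optimum} is a local maximizer of \eqref{prob}.

\begin{theorem}\label{thm:quartic}
Assume \eqref{ass}. W.h.p., the maximum in \eqref{prob} is attained, every local optimum has rank $r$, and $B\mapsto\Pi$ is a bijection from the local optima to the local maximizers of $\cD$. Moreover, uniformly over rank $r$ projections,
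\begin{equation}\label{quartic}
\cD(\Pi)=\tr(\Pi M)+\frac{p^2}{2n}\sum_{k=1}^m\Pi_{kk}^2+o\Big(\frac{p^2}{n}+\sqrt{pm}\Big).
\end{equation}
\end{theorem}
See Appendix \ref{app:quartic} for its proof.

\paragraph*{Remarks.} (i) The first term of \eqref{quartic} is the least squares criterion. The second is largest when $\Pi$ projects onto $r$ coordinate axes. (ii) The coefficient of the second term does not depend on the base rates. It arises from the squared skewness minus the excess kurtosis, which equals $2$ for every Bernoulli law. (iii) A rank $r$ local optimum of \eqref{prob} is also a local optimum under any positive rank penalty, because no nearby matrix has smaller rank.

When the quartic term dominates, maximum likelihood stops sharing features altogether.

\begin{corollary}\label{cor:collapse}
Assume \eqref{ass}, $n=o(p^{3/2}/\sqrt m)$ and $\tr\Gamma=o(p^2/n)$; here $m$ may be fixed. W.h.p., each of the $\binom mr$ coordinate projections is within $o(1)$ of the loading projection of a local optimum, and the loading projection $\hat\Pi$ of any global optimum is within $o(1)$ of a coordinate projection.

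If in addition $\Gamma=S\Pi^*$, with $\Pi^*$ of rank $r$, $S/\sqrt{pm}\to\infty$ and $\max_k\Pi^*_{kk}\to0$, then in probability
\[
\|\Pi_{\ls}-\Pi^*\|_F\to0\qquad\mbox{but}\qquad \tr(\hat\Pi\Pi^*)\to0 .
\]
\end{corollary}
The proof is at the end of Appendix \ref{app:quartic}.

\subsection{Classification of the local optima}

We now work at the critical scale. Suppose that $m\to\infty$ and
\begin{equation}\label{window}
\frac{p^{3/2}}{n\sqrt m}\to g\in[0,\infty),\qquad \Gamma=\sqrt{pm}\sum_{j=1}^r\theta_jv_jv_j^T,
\end{equation}
where $\theta_1\ge\dots\ge\theta_r\ge0$ are fixed and the $v_j$ are deterministic and orthonormal with $\|v_j\|_\infty\to0$. Thus the true features are shared by many responses. Define
\[
h(t)=\begin{cases}2,&0\le t\le1,\\ t+1/t,&t>1,\end{cases}\qquad\qquad \varphi(t)=\frac{t^3}{t^2-1}\quad(t>1).
\]
Then $h'(t)=(1-t^{-2})_+$, and $\varphi$ has its minimum $3\sqrt3/2$ at $t=\sqrt3$. For $g>3\sqrt3/2$, let $t_g>\sqrt3$ be the larger root of $\varphi(t)=g$, and put
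\[
d_g=\frac{t_g}2+\frac3{2t_g},\qquad q=\#\{j\le r:\theta_j<t_g\},\qquad \hat q=\#\{j\le r:h(\theta_j)<d_g\}.
\]
For $g<3\sqrt3/2$ put $q=\hat q=0$, and omit the terms involving $t_g$ and $d_g$ below.

\begin{theorem}\label{thm:main}
Assume \eqref{ass} and \eqref{window}, and exclude the boundary cases $g=3\sqrt3/2$ and $t_g\in\{\theta_1,\dots,\theta_r\}$. The following hold w.h.p., with error terms that are uniform over all local optima.
\begin{enumerate}
\item[(i)] Every local optimum \emph{captures} a set $C$ of at most $q$ responses, in the sense that
\[
\max_{k}\big|\Pi_{kk}-(1-t_g^{-2})1_{k\in C}\big|=o(1).
\]
\item[(ii)] Every set of at most $q$ responses is captured by some local optimum. In particular there are at least $\sum_{j=0}^q\binom mj$ local optima.
\item[(iii)] A local optimum that captures $C$ satisfies
\begin{align*}
\frac{\cD(\Pi)-rp}{\sqrt{pm}}&=|C|\,d_g+\sum_{j\le r-|C|}h(\theta_j)+o(1),\\
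\tr(\Pi\Pi^*)&=\sum_{j\le r-|C|}h'(\theta_j)+o(1).
\end{align*}
\item[(iv)] If no $h(\theta_j)$ equals $d_g$, every global optimum captures exactly $\hat q$ responses. In contrast, $\max_k(\Pi_{\ls})_{kk}=o(1)$ and $\tr(\Pi_{\ls}\Pi^*)=\sum_{j\le r}h'(\theta_j)+o(1)$.
\end{enumerate}
\end{theorem}
The proof is given in Appendix \ref{app:main}.

Each captured response displaces the weakest remaining true factor. If $q=0$, all local optima have asymptotically the same normalized deviance and the same accuracy.

\begin{example}[\textbf{One feature}]
For $r=1$ there are two transitions, at
\[
g_1(\theta)=\varphi\big(\max(\theta,\sqrt3)\big),\qquad g_2(\theta)=\varphi\Big(h(\theta)+\sqrt{h(\theta)^2-3}\Big).
\]
Table \ref{tab} describes the three phases. For $\theta=2$ we get $g_1=8/3$ and $g_2\approx4.55$. At $g_2$ the squared cosine between the maximum likelihood loadings and the true ones drops from $3/4$ to $0$. For least squares it stays at $3/4$.
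\end{example}

\begin{table}[ht]
\centering
\caption{\small The phases of the rank one model.}\label{tab}
\small
\begin{tabular}{lccc}
\hline
 & $g<g_1$ & $g_1<g<g_2$ & $g>g_2$\\
\hline
Number of sets captured by local optima & $1$ & $m+1$ & $m+1$\\
Limit of $\max_k\hat\Pi_{kk}$ & $0$ & $0$ & $1-t_g^{-2}>8/9$\\
Limit of $\tr(\hat\Pi\Pi^*)$ & $h'(\theta)$ & $h'(\theta)$ & $0$\\
Limit of $\tr(\Pi_{\ls}\Pi^*)$ & $h'(\theta)$ & $h'(\theta)$ & $h'(\theta)$\\
\hline
\end{tabular}
\end{table}

\begin{example}[\textbf{Testing the rank}]
If $B^*=0$, the transitions occur at $g=3\sqrt3/2$ and $g=27/8$ for every $r$. The normalized likelihood ratio statistic $(\cD(\hat\Pi)-rp)/\sqrt{pm}$ tends to $2r$ for $g<27/8$ (boundary cases aside) and to $rd_g>2r$ for $g>27/8$. The classical reference law is that of the sum of the top $r$ eigenvalues of a Wishart matrix, whose normalized limit is $2r$. For $g>27/8$, a test calibrated by it rejects a true null hypothesis w.h.p.
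\end{example}

\paragraph*{Initial point}
Consider the rank constrained iteration of She (2013), without a ridge term, after whitening the predictors, standardizing the responses and profiling out the intercepts. Explicitly, let $Z$ be the matrix of centered linear predictors with column $k$ multiplied by $\hat\sigma_k$. Then
\begin{equation}\label{iter}
Z^{(j+1)}=\Theta_r\big(Z^{(j)}+P(Y-\mu^{(j)})\diag(\hat\sigma_k)^{-1}\big),\qquad Z^{(0)}=0,
\end{equation}
where $\mu^{(j)}$ is the matrix of fitted means and $\Theta_r$ keeps the top $r$ singular values.

\begin{proposition}\label{prop:zero}
Assume \eqref{ass}, \eqref{window} and $\theta_r>1$. The loading projections of the iterates \eqref{iter} satisfy $\sup_{j\ge1}\|\Pi^{(j)}-\Pi_{\ls}\|_F\to0$ in probability.
\end{proposition}
See Appendix \ref{app:zero} for its proof. Under these assumptions the zero start never captures a response. Whenever $\hat q\ge1$, it estimates the loadings strictly better than the global optimum of the criterion it is meant to maximize.

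\paragraph*{Some related works}
Bura et al.\ (2018) give the asymptotic theory of \eqref{prob} in fixed dimension. Bunea, She and Wegkamp (2011) and Kargin (2015) study squared error loss in high dimensions. Srebro and Jaakkola (2003) pointed out that weighted low rank approximation has nonglobal local minima. General results that exclude spurious optima, such as Ha, Liu and Barber (2020), need a well conditioned Hessian and a sufficiently small gradient at the solution. In our setting the condition number tends to one on the relevant region (Lemma \ref{lem:curv}), so good conditioning alone is not enough. Kac--Rice formulas count critical points of empirical risks with a bounded number of indices (Maillard, Ben Arous and Biroli, 2020; Asgari, Montanari and Saeed, 2025). Here the number of responses grows, and the optima are constructed and classified directly.

Several ingredients are known in other contexts. For one response, $p^2/(2n)$ is the leading Bartlett correction (Cordeiro, 1983), and the scale $n\asymp p^{3/2}$ appears in Portnoy (1988). The function $h$ comes from spiked random matrix theory (Baik, Ben Arous and P\'ech\'e, 2005; Benaych-Georges and Nadakuditi, 2011). The equation $\varphi(t)=g$ is that of self-trapping by a nonlinear impurity at the end of a chain (see Molina, 2005). Zhang et al.\ (2019) analyze deterministic quartic--quadratic problems on the sphere, with the opposite sign of the quartic term.

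\section{Rank Constrained Logistic Models with $p$ Proportional to $n$}

In Section 2 the signal is $o(p)$. This can suffice to estimate the loadings, but not the features. We now show that collapsed optima also coexist with much stronger signals.

Let $r=1$, omit the intercepts from both the truth and the fit, and suppose that
\begin{equation}\label{prop}
p/n\to\delta\in(0,1/2),\quad m=o(n),\quad B^*=2\sqrt{S/n}\;uv^T,\quad S/p\to s\in[0,\infty),
\end{equation}
where $u^T\Sigma u=v^Tv=1$ and $\|v\|_\infty\to0$. Thus $\Gamma=Svv^T$ and the true feature is $Xu$. Let $B^{[k]}$ be the matrix whose $k$th column is the ordinary logistic fit of response $k$ and whose other columns vanish. Distances between coefficient matrices are measured by $\|\Sigma^{1/2}\cdot\|_F$.

For $\tau,b>0$ and $\xi\sim N(0,1)$, let $U$ solve $U+b\mu(U)=\tau\xi$. Sur, Chen and Cand\`es (2019) show that the system
\begin{equation}\label{scc}
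\delta\tau^2=\E\big[b^2\mu(U)^2\big],\qquad \delta=\E\Big[\frac{b\mu'(U)}{1+b\mu'(U)}\Big]
\end{equation}
has a unique solution. With $\alpha(\delta)=\tau^2/b$, they prove that the null likelihood ratio statistic for one logistic coefficient converges to $\alpha(\delta)\chi_1^2$. For example, $\alpha(0.3)\approx1.5$. The same constant decides whether collapsed optima exist.

\begin{theorem}\label{thm:prop}
Assume \eqref{prop}.
\begin{enumerate}
\item[(i)] If $1+s<\alpha(\delta)$, then w.h.p., for all but $o(m)$ indices $k$, there is a local optimum within $o(1)$ of $B^{[k]}$ whose feature has sample correlation $o(1)$ with $Xu$.
\item[(ii)] If $1+s>\alpha(\delta)$, there is $\epsilon>0$ such that w.h.p., for all but $o(m)$ indices $k$, no local optimum lies within $\epsilon$ of $B^{[k]}$.
\item[(iii)] The squared sample correlation between the least squares feature and $Xu$ tends to $s/(1+s)$ in probability.
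\item[(iv)] $\alpha(\delta)>1$ for all $\delta\in(0,1/2)$, and $\alpha(\delta)\to\infty$ as $\delta\uparrow1/2$.
\end{enumerate}
\end{theorem}
See Appendix \ref{app:prop} for its proof. For every $s$, however large, there is thus a $\delta<1/2$ at which the likelihood has about $m$ local optima with useless features, while least squares recovers the feature with squared correlation $s/(1+s)$.

\section{Conclusion}

The local optima of reduced rank logistic regression have a simple description at the scale $n\asymp p^{3/2}/\sqrt m$: they are classified by the responses they capture. They become global at an explicit threshold, beyond which exact maximization can lose information that a spectral fit or the zero start retains.

The results assume Gaussian predictors and a fixed rank. Theorem \ref{thm:main} does not assert that each captured set corresponds to a single optimum. Theorem \ref{thm:prop} concerns local optima only, and the global transition in the proportional regime remains open.

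\appendix

\section{Proof of Theorem \ref{thm:quartic}}\label{app:quartic}

In Appendices \ref{app:quartic}--\ref{app:zero}, put
\[
\delta=p/n,\qquad L=\log n,\qquad \omega=\delta+\sqrt{m/p},
\]
so that $p\omega=p^2/n+\sqrt{pm}$. Bounds written with $\lesssim$, $O$ or $o$ hold w.h.p. When such a bound is a hypothesis, its constant is arbitrary but fixed. On $\R^n$, $\En$ is the average of the coordinates, $\ip zw=\En[zw]$, and $\|\cdot\|$ and the adjoint $^*$ refer to this inner product. Euclidean norms of coefficient vectors are written $|\cdot|$. For a matrix $Z$ with $n$ rows, $\|Z\|^2=\sum_k\|z_k\|^2$. Errors in square matrices are in operator norm.

By a linear change of predictors, assume that $\Sigma=I$ and that only the first $r$ rows of $B^*$ are nonzero. Let $\zeta_i$ be the first $r$ coordinates of $x_i$. Let $\cV$ be the span of the centered columns of $X$, and $\cZ$ the span of the first $r$ of them. Put $T=PE$, let $\cT$ be its column space, and let $\cS$ be the span of $\mathbf 1$, $\cZ$ and the columns of $E$. Then $M=nT^*T$.

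Let $\psi_k$ be the cumulant generating function of the standardized Bernoulli$(\hat\pi_k)$ law. W.h.p.\ all $\hat\pi_k$ lie in a fixed compact subset of $(0,1)$, so the derivatives of $\psi_k$ of each positive order are uniformly bounded. With $Z\in\cV^m$ as in \eqref{iter}, the log-likelihood ratio, maximized over the intercepts and divided by $n$, equals
\begin{equation}\label{ell}
\begin{gathered}
\ell(Z)=\ip TZ-\tfrac12\|Z\|^2+N(Z),\qquad N(Z)=\sum_kN_k(z_k),\\
N_k(z)=\tfrac12\|z\|^2-\min_a\En\psi_k(a+z).
\end{gathered}
\end{equation}
The optimal intercepts are unique and continuous in $Z$. So local optima are the local maximizers of $\ell$ subject to $\rank Z\le r$. Note that $N_k(0)=0$ and $\nabla N_k(0)=0$. The main step is to compute $\nabla^2N_k$, for which we need three preliminary lemmas.

\begin{lemma}\label{lem:gram}
On an enlarged probability space the following hold.
\begin{enumerate}
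\item[(a)] There is a $(p-r)\times m$ standard Gaussian matrix $G$ such that, with $W_0=(G^TG-pI)/\sqrt{pm}$,
\[
M=pI+\sqrt{pm}\,W_0+\Gamma+o(\sqrt{pm}+\tr\Gamma).
\]
In particular $T^*T=\delta(I+o(1))$.
\item[(b)] There is an $n\times m$ standard Gaussian matrix $\Xi$, independent of $\cS$, such that every $w\in\cT$ can be written as $w=\Xi c+\gamma$, with $c$ linear in $w$, $\gamma\in\cS$, and
\[
|c|=(1+o(1))\|w\|,\qquad \|\gamma\|\lesssim\sqrt\omega\,\|w\|,\qquad |\En\gamma|\lesssim\sqrt{mL/n}\,\|w\|.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $y_i=((Y_{ik}-\E Y_{ik})/\sigma_k)_{k\le m}$. Given $\zeta_i$, its coordinates are independent and bounded, and its conditional mean has norm $O(\|B^*\|_F(1+|\zeta_i|))$. Also $\|B^*\|_F^2\asymp\tr\Gamma/n=o(1)$. Hence $(\zeta_i,y_i)$ has bounded sub-Gaussian norm. Taylor expansion and Gaussian integration by parts give
\[
\mathrm{Cov}(y_i)=I+O(\tr\Gamma/n),\qquad \mathrm{Cov}(\zeta_i,y_{ik})=\sigma_k\beta_k^*\big(1+O(|\beta_k^*|^2)\big),
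\]
where $\beta_k^*$ is viewed as a vector in $\R^r$. The sample covariance of $(\zeta_i,y_i)$ is within $O(\sqrt{mL/n})$ of the population one. Since $mL=o(\sqrt{pm})$, it follows that
\[
nE^*P_\cZ E=\Gamma+o(\sqrt{pm}+\tr\Gamma),\qquad (I-P_\cZ)E=QR,
\]
where $Q$ is an isometry and $R=R^T=I+O(\sqrt{mL/n}+\tr\Gamma/n)$.

Condition on the $\zeta_i$ and $Y$. Then $P'=P-P_\cZ$ projects onto a uniformly distributed $(p-r)$-dimensional subspace of $(\mathbf 1,\cZ)^\perp$. Therefore $J=Q^*P'Q$ can be represented as $(\bar G^T\bar G)^{-1/2}G^TG(\bar G^T\bar G)^{-1/2}$, where $\bar G$ is an $(n-1-r)\times m$ standard Gaussian matrix and $G$ consists of its first $p-r$ rows. Thus $nJ=G^TG+O(p\sqrt{mL/n})$, and this error is $o(\sqrt{pm})$. Part (a) follows from $M=nE^*P_\cZ E+nRJR$.

Next, $P_\cS T=P_\cZ E+QJR$ has operator norm $O(\sqrt{\delta\omega})$, so $\|P_\cS w\|\lesssim\sqrt\omega\|w\|$ on $\cT$. The conditional law of the $m$-dimensional space $P_{\cS^\perp}\cT$ is invariant under rotations of $\cS^\perp$. It can therefore be realized as the range of $P_{\cS^\perp}\Xi$. Define $c$ by $P_{\cS^\perp}w=P_{\cS^\perp}\Xi c$, and put $\gamma=P_\cS(w-\Xi c)$. The bounds follow from $\|\Xi c\|=(1+o(1))|c|$, $\|P_\cS\Xi c\|\lesssim\sqrt{mL/n}\,|c|$ and $\En w=0$.
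\end{proof}

\begin{lemma}\label{lem:spread}
For all $x\in\R^n$,
\begin{equation}\label{spread}
\En[(|x|\wedge1)w^2]\lesssim(\sqrt L\,\|x\|+dL/n)\|w\|^2 .
\end{equation}
This holds for all $w\in\cV$ with $d=p$, and for all $w\in\cS\cup\cT$ with $d=m$.
\end{lemma}
\begin{proof}
Consider a matrix with $n$ i.i.d.\ rows in dimension $O(d)$, whose sub-Gaussian norm is bounded and whose second moment matrix is bounded below. Its smallest singular value is $\gtrsim\sqrt n$. By a union bound, every submatrix of $d$ rows has norm $\lesssim\sqrt{dL}$ (Vershynin, 2018, Section 4.6). So for $w$ in its range, the $d$ largest coordinates contribute $O(dL/n)\|w\|^2$ to $\En w^2$, and every other coordinate is $O(\sqrt L\|w\|)$. Cauchy--Schwarz on the latter coordinates gives \eqref{spread}.

Apply this to the rows $(1,x_i)$, to the rows $(1,\zeta_i,y_i)$, and to $\Xi$. For $\cT$, use Lemma \ref{lem:gram}(b) and $w^2\le2(\Xi c)^2+2\gamma^2$.
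\end{proof}

For a standardized Bernoulli$(\pi)$ law with cumulant generating function $\psi$, put $f=\psi''-1$. Then $|f(t)|\lesssim|t|\wedge1$ and $f(t)=\kappa_3t+\kappa_4t^2/2+O(|t|^3)$. With $\sigma^2=\pi(1-\pi)$ we have $\kappa_3^2=\sigma^{-2}-4$ and $\kappa_4=\sigma^{-2}-6$, so
\begin{equation}\label{two}
\kappa_3^2-\kappa_4=2 .
\end{equation}

\begin{lemma}\label{lem:avg}
Let $\Xi$ be an $n\times d$ standard Gaussian matrix, $d\le p$, and let $\cS_0$ be a fixed subspace of dimension $O(d)$. Put $\eta=\Xi c+\phi$ and $\xi=\Xi c'$. Uniformly over $\pi$ in a compact subset of $(0,1)$, over $|c|\lesssim\sqrt\delta$ and $|c'|\lesssim1$, and over $\phi,\gamma\in\cS_0$ with $\|\phi\|\lesssim\sqrt{\delta\omega}$ and $\|\gamma\|\lesssim\sqrt\omega$,
\begin{align}
\En[f(\eta)\xi^2]&=\kappa_3|c'|^2\En\phi+\frac{\kappa_4}2\big(|c|^2|c'|^2+2(c^Tc')^2\big)\notag\\
&\qquad+O\big(\delta\sqrt\omega+\sqrt{\delta dL/n}+dL/n\big),\label{avg1}\\
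\En[f(\eta)\xi\gamma]&=O\big(\sqrt\delta\,|\En\gamma|+\delta\sqrt\omega+\sqrt{\omega dL/n}\big).\label{avg2}
\end{align}
\end{lemma}
\begin{proof}
The $i$th summand in \eqref{avg1} has mean $\Phi(\phi_i)$, where $\Phi(t)=\E[f((\Xi c)_1+t)\xi_1^2]$. Gaussian moments give
\[
\Phi(0)=\tfrac{\kappa_4}2\big(|c|^2|c'|^2+2(c^Tc')^2\big)+O(\delta^{3/2}),\qquad \Phi'(0)=\kappa_3|c'|^2+O(\sqrt\delta),
\]
and $\Phi''$ is bounded. Averaging over $i$ yields the main terms, with error $O(\delta\sqrt\omega)$. For $j\ge2$ the $j$th absolute moment of the summand is at most $C^jj!(\delta+\phi_i^2)$. By Bernstein's inequality, the average deviates from its mean by $O(\sqrt{\delta x/n}+x/n)$ except with probability $2e^{-x}$.

By integration by parts, the $i$th summand in \eqref{avg2} has mean $\gamma_i\,(c^Tc')\{\kappa_3+O(\sqrt\delta+|\phi_i|)\}$. Its sub-Gaussian norm is $O(|\gamma_i|)$, so the deviation of the average is $O(\sqrt{\omega x/n})$ except with probability $2e^{-x}$.

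Take $x=CdL$, and take a union bound over an $n^{-10}$-net of the $O(d)$-dimensional parameter set. W.h.p.\ the averages and their means are $n^5$-Lipschitz in the parameters, which extends the bounds to the whole set.
\end{proof}

\begin{lemma}\label{lem:curv}
Uniformly over $k$ and $z\in\cV$ with $\|z\|\lesssim\sqrt\delta$:
\begin{enumerate}
\item[(a)] the operator norm of $\nabla^2N_k(z)$ on $\cV$ is $O(\delta L)$;
\item[(b)] if also $\dist(z,\cT)\lesssim\delta^{3/2}L$, then uniformly over unit vectors $w\in\cT$,
\[
\nabla^2N_k(z)[w,w]=\|z\|^2+2\ip zw^2+o(\omega).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Drop the index $k$. The optimal intercept $a$ solves $\En\psi'(a+z)=0$. Since $\En z=0$, this gives $\psi'(a)=O(\|z\|^2)$, and so $a=O(\delta)$. Expanding one order further,
\[
0=\psi'(a)+\tfrac12\psi'''(a)\|z\|^2+O\big(\En[(|z|\wedge1)z^2]\big).
\]
By \eqref{spread},
\begin{equation}\label{icpt}
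a=-\kappa_3\|z\|^2/2+o(\delta).
\end{equation}
Put $\eta=a+z$. For a unit vector $w\in\cV$, implicit differentiation gives
\[
\nabla^2N(z)[w,w]=-\En[f(\eta)w^2]+\frac{(\En[f(\eta)w])^2}{1+\En f(\eta)} .
\]
Here $\En f(\eta)=o(1)$. By Cauchy--Schwarz and \eqref{spread},
\[
\En[f(\eta)w]-\kappa_3\ip zw=O\big(|a|+\En[(|z|\wedge1)|zw|]\big)=O(\delta\sqrt L).
\]
Therefore
\begin{equation}\label{hess}
\nabla^2N(z)[w,w]=-\En[f(\eta)w^2]+\kappa_3^2\ip zw^2+o(\delta).
\end{equation}

(a) Write $\eta=Xc+\phi$ and $w=Xc'+\gamma$, where $\phi=O(\delta)$ and $\gamma=O(\sqrt\delta)$ are constant vectors. By \eqref{avg1} with $\Xi=X$ and $d=p$, we have $\En[f(\eta)(Xc')^2]=O(\delta L)$. The terms containing $\gamma$ are $O(\delta)$ by Cauchy--Schwarz.

(b) Let $z^\circ$ be the projection of $z$ onto $\cT$. By \eqref{spread}, replacing $\eta$ by $\eta^\circ=a+z^\circ$ in \eqref{hess} costs $O(\delta^{3/2}L^{3/2}+mL/n)=o(\delta)$. Lemma \ref{lem:gram}(b) gives $\eta^\circ=\Xi c+\phi$ and $w=\xi+\gamma$ with $\xi=\Xi c'$. These satisfy the hypotheses of Lemma \ref{lem:avg} with $d=m$ and $\cS_0=\cS$, and
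\[
\En\phi=a+o(\delta),\quad |c|^2=\|z\|^2+o(\delta),\quad |c'|=1+o(1),\quad c^Tc'=\ip zw+o(\sqrt\delta).
\]
The error in \eqref{avg1} is $o(\delta)$, and \eqref{avg2} is $o(\omega)$. By \eqref{spread}, $\En[f(\eta^\circ)\gamma^2]=o(\|\gamma\|^2)=o(\omega)$. Substituting into \eqref{hess} and using \eqref{icpt},
\[
\nabla^2N(z)[w,w]=\frac{\kappa_3^2-\kappa_4}2\big(\|z\|^2+2\ip zw^2\big)+o(\omega).
\]
Now apply \eqref{two}.
\end{proof}

\noindent\textit{Proof of Theorem \ref{thm:quartic}.}
The expression in Lemma \ref{lem:curv}(b) is the Hessian of $\|z\|^4/4$. Put
\[
\rho(Z)=N(Z)-\tfrac14\sum_k\|z_k\|^4,\qquad \|Z\|_\circ^2=\|Z\|^2+(\delta L)^{-2}\|P_{\cT^\perp}Z\|^2 .
\]
Split each direction into its parts in $\cT$ and $\cT^\perp$. Since $\delta^2L^2=o(\omega)$, Lemma \ref{lem:curv} shows that on $\{\|Z\|_\circ\lesssim\sqrt\delta\}$,
\begin{equation}\label{rem}
\begin{gathered}
|\nabla^2\rho(Z)[V,V']|\le o(\omega)\|V\|_\circ\|V'\|_\circ,\\
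|\nabla\rho(Z)[V]|\le o(\omega\sqrt\delta)\|V\|_\circ,\qquad \rho(Z)=o(\omega\delta).
\end{gathered}
\end{equation}
The last two bounds follow by integrating the first along the segment from $0$ to $Z$.

Fix $\Pi$. On the linear space $\{Z=Z\Pi\}$ the function $\ell$ is strictly concave, and its critical points solve $Z=(T+\nabla N(Z))\Pi$. By Lemma \ref{lem:curv}(a), the right side is a contraction of the ball $\|Z\|\le2\sqrt{r\delta}$. So there is a unique maximizer, continuous in $\Pi$, of the form
\[
Z_\Pi=T\Pi+\Delta,\qquad \Delta=\Delta\Pi,\qquad \|\Delta\|\lesssim\delta^{3/2}L .
\]
It has rank $r$ because $T^*T=\delta(I+o(1))$.

By concavity, a local optimum equals $Z_\Pi$ for any $\Pi$ whose range contains its rows. The row space varies continuously among matrices of rank $r$. This proves the bijection, and compactness of the set of projections shows that the maximum is attained. Finally,
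\[
\cD(\Pi)=2n\ell(Z_\Pi)=\tr(\Pi M)-n\|\Delta\|^2+\frac n2\sum_k\|(Z_\Pi)_k\|^4+2n\rho(Z_\Pi).
\]
The sum equals $\delta^2(\sum_k\Pi_{kk}^2+o(1))$, and $n\|\Delta\|^2=o(p\delta)$. Since $\|Z_\Pi\|_\circ\lesssim\sqrt\delta$, \eqref{rem} gives \eqref{quartic}. \qed

\medskip
\noindent\textit{Proof of Corollary \ref{cor:collapse}.}
Since $W_0$ is bounded in probability, Lemma \ref{lem:gram}(a) and \eqref{quartic} give
\[
\cD(\Pi)=rp+\frac{p^2}{2n}\Big(r-\sum_k\Pi_{kk}(1-\Pi_{kk})+o(1)\Big).
\]
The sum vanishes at each coordinate projection $\Pi_C$. Also $\|\Pi-\Pi_C\|_F^2=2\sum_{k\in C}(1-\Pi_{kk})$. So the sum is at least $\epsilon^2/4$ when $\|\Pi-\Pi_C\|_F=\epsilon\le1$, and $\cD$ has a local maximizer in each such open ball.

At $\hat\Pi$ the sum is $o(1)$. Rounding the diagonal of $\hat\Pi$ to $\{0,1\}$ then changes it by $o(1)$ in $\ell_1$, so $\hat\Pi=\Pi_C+o(1)$ for some $C$. Under the additional assumptions, this gives $\tr(\hat\Pi\Pi^*)\to0$. Moreover $M=pI+S(\Pi^*+o(1))$, so $\Pi_{\ls}-\Pi^*\to0$ by the Davis--Kahan theorem. \qed

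\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Put $W=W_0+\sum_j\theta_jv_jv_j^T$. By Theorem \ref{thm:quartic} and Lemma \ref{lem:gram}(a),
\begin{equation}\label{F}
\frac{\cD(\Pi)-rp}{\sqrt{pm}}=F(\Pi)+o(1),\qquad F(\Pi)=\tr(\Pi W)+\frac g2\sum_k\Pi_{kk}^2 .
\end{equation}
A uniform approximation does not by itself control local optima, so we first transfer the optimality conditions.

\begin{lemma}\label{lem:opt}
Let $\Pi$ belong to a local optimum, and put $A=W+g\diag(\Pi_{kk})$. Uniformly over local optima and unit vectors $x=\Pi x$ and $y=(I-\Pi)y$,
\begin{equation}\label{opt}
x^TAy=o(1),\qquad y^TAy-x^TAx+2g\sum_kx_k^2y_k^2\le o(1).
\end{equation}
\end{lemma}
\begin{proof}
Let $O_s$ rotate $x$ towards $y$ by the angle $s$. Put $\Pi_s=O_s\Pi O_s^T$ and $Z_s=T\Pi_s+\Delta O_s^T$, with $\Delta=Z_\Pi-T\Pi$. Then $Z_s=Z_s\Pi_s$ is feasible, and
\[
\ell(Z_s)=\tfrac12\|T\Pi_s\|^2-\tfrac12\|\Delta\|^2+\tfrac14\sum_k\|(Z_s)_k\|^4+\rho(Z_s).
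\]
The curve $Z_s$ and its first two derivatives are $O(\sqrt\delta)$ in $\|\cdot\|_\circ$. By \eqref{rem}, the first two derivatives of $\rho(Z_s)$ are $o(\omega\delta)$. For an isometry $V$, the curve $Z_s-\sqrt\delta\,V\Pi_s$ and its first two derivatives are $o(\sqrt\delta)$. Hence the first two derivatives of $2n\ell(Z_s)/\sqrt{pm}$ at $s=0$ are within $o(1)$ of those of $F(\Pi_s)$. The latter are twice the left sides of \eqref{opt}.
\end{proof}

Let $e_1,\dots,e_m$ be the standard basis of $\R^m$ and $\nu_{\rm sc}$ the semicircle law on $[-2,2]$. The next lemma is a uniform form of the argument of Benaych-Georges and Nadakuditi (2011).

\begin{lemma}\label{lem:rmt}
\begin{enumerate}
\item[(a)] For each continuous $\phi$, uniformly over $x,y\in\{e_1,\dots,e_m,v_1,\dots,v_r\}$,
\[
x^T\phi(W_0)y=x^Ty\int\phi\,d\nu_{\rm sc}+o(1).
\]
\item[(b)] Uniformly over nonnegative $(\theta,t)\in\R^r\times\R^m$ with bounded sum, the $r$ largest eigenvalues of $W_0+\sum_j\theta_jv_jv_j^T+\diag(t)$ are within $o(1)$ of the $r$ largest of
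\[
h(\theta_1),\dots,h(\theta_r),h(t_1),\dots,h(t_m).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Since $m\to\infty$ and $m/p\to0$, the spectral distribution of $W_0$ tends to $\nu_{\rm sc}$ (Bai and Yin, 1988). The singular values of $G$ lie within $\sqrt m+O_P(1)$ of $\sqrt p$ (Davidson and Szarek, 2001), so the norm of $W_0$ tends to $2$. Given the eigenvalues, $x^T\phi(W_0)y$ is an $O(1)$-Lipschitz function of a Haar orthogonal matrix, with mean $x^Ty\tr\phi(W_0)/m$. It deviates by $\epsilon$ with probability $O(e^{-cm\epsilon^2})$. A union bound proves (a).

For (b), delete all $\theta_j$ and $t_k$ below a small $\epsilon$. This moves each eigenvalue by at most $2\epsilon$. What remains is $W_0+VDV^T$, with $D$ diagonal, positive and of bounded size, and $V^TV=I+o(1)$. Fix $\lambda=h(\tau)$ with $\tau>1$. The number of eigenvalues above $\lambda$ equals the number of eigenvalues above $1$ of
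\[
D^{1/2}V^T(\lambda-W_0)^{-1}VD^{1/2}=D/\tau+o(1).
\]
Here we used (a) and $\int(\lambda-x)^{-1}d\nu_{\rm sc}(x)=1/\tau$. Apply this on a fine finite grid of $\lambda$, and note that the $r$th eigenvalue is at least $\lambda_r(W_0)=2+o(1)$.
\end{proof}

Let $\Lambda(\theta,t)$ be the sum of the $r$ largest numbers in the list in (b). Call $\Pi$ \emph{nearly optimal for $t$} if $\tr\Pi(W+\diag t)=\Lambda(\theta,t)+o(1)$. For such a $\Pi$, Ky Fan's inequality and (b) give, for all admissible $(\theta',t')$,
\begin{equation}\label{subgrad}
\sum_j(\theta_j'-\theta_j)v_j^T\Pi v_j+\sum_k(t_k'-t_k)\Pi_{kk}\le\Lambda(\theta',t')-\Lambda(\theta,t)+o(1).
\end{equation}
For $|C|\le q$, let $t^C$ equal $t_g$ on $C$ and $0$ elsewhere. Since $\theta_j<t_g$ for $j>r-|C|$, there is a fixed $\ell_\infty$-neighborhood of $(\theta,t^C)$ on which, for ordered $\theta'$,
\begin{equation}\label{local}
\Lambda(\theta',t')=\sum_{j\le r-|C|}h(\theta_j')+\sum_{k\in C}h(t_k').
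\end{equation}
Suppose $\Pi$ is nearly optimal for some $t$ with $\|t-t^C\|_\infty=o(1)$. In \eqref{subgrad}, perturb one $t_k$ by $\pm\epsilon$ (only by $+\epsilon$ if $k\notin C$), or all positive $\theta_j$ together by $\pm\epsilon$. Since $h$ is continuously differentiable, letting $n\to\infty$ and then $\epsilon\to0$ gives
\begin{equation}\label{deriv}
\max_k|\Pi_{kk}-h'(t_k^C)|=o(1),\qquad \tr(\Pi\Pi^*)=\sum_{j\le r-|C|}h'(\theta_j)+o(1).
\end{equation}

\noindent\textit{Proof of (i).}
By the first part of \eqref{opt}, $A\Pi-\Pi A=o(1)$. By the second part, the eigenvalues of $A$ compressed to the range of $\Pi$ are, up to $o(1)$, the $r$ largest eigenvalues of $A$. Thus every local optimum is nearly optimal for $t=(g\Pi_{kk})_k$. If $g=0$, (i) follows from \eqref{deriv} with $C=\emptyset$.

Let $g>0$. It suffices to consider an arbitrary sequence of data sets on which the preceding bounds hold, and an arbitrary sequence of local optima. Suppose that $t_k\to\tau>0$ along a subsequence, for some indices $k=k_n$. We show that $g>3\sqrt3/2$ and $\tau=t_g$.

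Define the Chebyshev polynomials by $U_{-1}=0$, $U_0=1$ and $xU_j=U_{j-1}+U_{j+1}$. They are orthonormal for $\nu_{\rm sc}$. By Lemma \ref{lem:rmt}(a), the vectors $f_j=U_j(W_0)e_k$ are asymptotically orthonormal. Their inner products with the $v_i$ and with the $e_l$, $l\ne k$, tend to zero uniformly. Since $\sum_lt_l=gr$,
\[
Af_j=f_{j-1}+f_{j+1}+\tau1_{j=0}f_0+o(1).
\]
So on these vectors $A$ acts asymptotically as the operator $\cA_\tau$ on $\ell^2(\{0,1,\dots\})$ whose matrix has ones next to the diagonal, $\tau$ in position $(0,0)$ and zeros elsewhere. Solving the recurrence shows that $\cA_\tau$ has no eigenvector in $\ell^2$ if $\tau\le1$. If $\tau>1$ it has exactly one, with eigenvalue $h(\tau)$:
\[
\chi_j=\sqrt{1-\tau^{-2}}\;\tau^{-j},\qquad \chi_0^2=h'(\tau).
\]

Pass to a further subsequence along which all the limits $K_{ij}=\lim f_i^T\Pi f_j$ exist. Then $0\preceq K\preceq I$, $\tr K\le r$, $K_{00}=\tau/g>0$, and $K$ commutes with $\cA_\tau$. The eigenspaces of $K$ for nonzero eigenvalues are finite dimensional and invariant under $\cA_\tau$, so they are spanned by eigenvectors of $\cA_\tau$. Hence $\tau>1$ and $K=\nu\chi\chi^T$ for some $\nu\in(0,1]$.

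For a fixed $\phi\in\ell^2$, write $\tilde\phi=\sum_j\phi_jf_j$, truncated at an index that grows slowly enough for the preceding limits to apply. Then $A\tilde\chi=h(\tau)\tilde\chi+o(1)$. The vectors $\Pi\tilde\chi$ and $(I-\Pi)\tilde\chi$ satisfy the same approximate equation, and their $k$th entries tend to $\nu\chi_0$ and $(1-\nu)\chi_0$. If $\nu<1$, their normalizations violate the second part of \eqref{opt}. So $\nu=1$, and $\tau/g=h'(\tau)$, that is, $\varphi(\tau)=g$.

To exclude the smaller root, let $\chi'=d\chi/d\tau$, which is orthogonal to $\chi$. Differentiating the eigenvalue equation and $\chi_0^2=h'(\tau)$ gives
\[
\chi'^T(h(\tau)-\cA_\tau)\chi'=\chi_0\chi_0'=h''(\tau)/2=\tau^{-3}.
\]
Up to $o(1)$, $\tilde\chi$ lies in the range of $\Pi$, and $\tilde\chi'$ is orthogonal to it because $K\chi'=0$. Insert these two directions in \eqref{opt} and keep only the $k$th term of the sum. We get $-\tau^{-3}+2g\tau^{-6}\le0$. With $g=\varphi(\tau)$ this says $\tau^2\ge3$. Hence $\tau=t_g$.

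We have shown that each $t_k$ is, uniformly, within $o(1)$ of $0$ or $t_g$. Let $C$ be the set of indices of the second kind. Its size is bounded because $\sum_kt_k=gr$. The vectors $\tilde\chi$ attached to different $k\in C$ are asymptotically orthogonal by Lemma \ref{lem:rmt}(a), and they lie in the range of $\Pi$ up to $o(1)$. So at least $|C|$ of the $r$ largest eigenvalues of $A$ tend to $h(t_g)$. By Lemma \ref{lem:rmt}(b), $r-q$ of them have strictly larger limits. Thus $|C|\le q$. Since $t_g/g=1-t_g^{-2}$, (i) follows.

\medskip
\noindent\textit{Proof of (ii).}
If $q=0$, a global optimum suffices. Otherwise $g>3\sqrt3/2$. Put $\Psi(t)=\Lambda(\theta,t)-|t|^2/(2g)$ and $t(\Pi)=(g\Pi_{kk})_k$. Completing the square gives, for any $t$,
\begin{equation}\label{dual}
F(\Pi)=\tr\Pi(W+\diag t)-\frac{|t|^2}{2g}+\frac{|t-t(\Pi)|^2}{2g}.
\end{equation}
In particular $F(\Pi)\le\Psi(t(\Pi))+o(1)$ for all $\Pi$.

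Fix $C$ with $|C|\le q$. We have $h'(t_g)=t_g/g$ and $h''(t_g)<1/g$. By \eqref{local}, there are $c,\epsilon>0$, independent of $C$ and $n$, such that
\[
\Psi(t)\le\Psi(t^C)-c|t-t^C|^2\qquad\mbox{for }t\ge0,\ |t-t^C|\le\epsilon .
\]
We may take $\epsilon<1$. Let $\Pi^C$ project onto the top $r$ eigenvectors of $W+\diag t^C$. By \eqref{deriv}, $t(\Pi^C)-t^C$ tends to zero in $\ell_\infty$. Being bounded in $\ell_1$, it also tends to zero in $\ell_2$. By \eqref{dual}, $F(\Pi^C)\ge\Psi(t^C)-o(1)$. On the other hand, $F(\Pi)\le\Psi(t^C)-c\epsilon^2+o(1)$ whenever $|t(\Pi)-t^C|=\epsilon$.

By \eqref{F}, the maximum of $\cD$ over the compact set $\{|t(\Pi)-t^C|\le\epsilon\}$ is therefore attained where the inequality is strict. This point is a local optimum, and by (i) it captures $C$. All the errors are uniform in $C$.

\medskip
\noindent\textit{Proof of (iii) and (iv).}
A local optimum is nearly optimal for $t(\Pi)$, which is within $o(1)$ of $t^C$. So \eqref{deriv} gives the overlap. The deviance follows from \eqref{local}, \eqref{dual} and
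\[
h(t_g)-\frac{t_g^2}{2g}=t_g+\frac1{t_g}-\frac{t_g^2-1}{2t_g}=d_g ;
\]
for $g=0$ it follows directly from near optimality.

Increasing $|C|$ from $i-1$ to $i$ changes the limiting deviance by $d_g-h(\theta_{r-i+1})$, which is nonincreasing in $i$. The unique maximum is thus at $|C|=\hat q$. This value is allowed by (ii), since $d_g<h(t_g)$ implies $\hat q\le q$. Finally, $\Pi_{\ls}$ is nearly optimal for $t=0$, so \eqref{deriv} applies to it with $C=\emptyset$. This last statement holds for every $g$. \qed

\section{Proof of Proposition \ref{prop:zero}}\label{app:zero}

By \eqref{ell}, the iteration reads $Z^{(j+1)}=\Theta_r(T+D^{(j+1)})$ with $D^{(j+1)}=\nabla N(Z^{(j)})$. Hence $Z^{(j)}=(T+D^{(j)})\Pi^{(j)}$, where $\Pi^{(j)}$ projects onto the top $r$ eigenvectors of $(T+D^{(j)})^*(T+D^{(j)})$. Lemma \ref{lem:curv}(a) and induction give $\|Z^{(j)}\|\le2\sqrt{r\delta}$ and $\|D^{(j)}\|\lesssim\delta^{3/2}L$, uniformly in $j$. Thus $\|Z^{(j)}\|_\circ\lesssim\sqrt\delta$.

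We have $\Pi^{(1)}=\Pi_{\ls}$. Fix a small $\epsilon>0$ and suppose that $\|\Pi^{(j)}-\Pi_{\ls}\|_F\le\epsilon$. Since $\max_k(\Pi_{\ls})_{kk}=o(1)$, we get $|\Pi^{(j)}e_k|\le2\epsilon$, and so $\|z_k^{(j)}\|^2\lesssim\delta\epsilon^2$ for all $k$. By \eqref{rem},
\[
\|P_\cT D^{(j+1)}\|\le\Big(\sum_k\|z_k^{(j)}\|^6\Big)^{1/2}+o(\omega\sqrt\delta)\lesssim\delta^{3/2}\epsilon^2+o(\omega\sqrt\delta).
\]
Consequently
\[
n(T+D^{(j+1)})^*(T+D^{(j+1)})=M+\sqrt{pm}\,\big(O(\epsilon^2)+o(1)\big).
\]
By Lemma \ref{lem:rmt}(b) and interlacing, the gap between the $r$th and $(r+1)$th eigenvalues of $M$ is at least $\sqrt{pm}\,(h(\theta_r)-2-o(1))$. The Davis--Kahan theorem gives $\|\Pi^{(j+1)}-\Pi_{\ls}\|_F\le O(\epsilon^2)+o(1)$, uniformly in $j$. For small $\epsilon$ and large $n$ this is at most $\epsilon$, which closes the induction. \qed

\section{Proof of Theorem \ref{thm:prop}}\label{app:prop}

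Take $\Sigma=I$. In this appendix $\cV$ is the column space of $X$ and $P$ is the projection onto it. Put $\varepsilon_k=2Y_k-1$, $z_k=X\beta_k/2$, $z^*=Xu$ and $\psi=\log\cosh$. The normalized log-likelihood ratio is $\sum_k\{\ip{\varepsilon_k}{z_k}-\En\psi(z_k)\}$, and $\|z_k\|\asymp|\beta_k|$.

We prove that the conclusions of (i) and (ii) hold w.h.p.\ for one response, labeled $1$. The bounds do not depend on which response is chosen, so Markov's inequality then gives them for all but $o(m)$ responses.

Since $v_1\to0$, we can couple $\varepsilon_1$ with a vector $\varepsilon^\circ$ of fair signs, independent of $X$ and of the other responses, so that $\|\varepsilon_1-\varepsilon^\circ\|=o(1)$. Let $\hat z=X\hat\beta/2$ maximize $\ell^\circ(z)=\ip{\varepsilon^\circ}z-\En\psi(z)$ over $\cV$. We use two results of Sur, Chen and Cand\`es (2019) on this null fit. The first is their Theorem 2, and the second is established in the proof of their Theorem 3. In probability,
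\begin{equation}\label{sccfacts}
|\hat\beta|^2\to\tau^2,\qquad \tr\big[(X^T\diag\{\mu'(x_i^T\hat\beta)\}X)^{-1}\big]\to b .
\end{equation}

\paragraph*{The null fit.}
The function $\ell^\circ$ is strongly concave on every fixed ball of $\cV$. Indeed, all but $\epsilon n$ coordinates of a point in the ball are $O(\epsilon^{-1/2})$. For small $\epsilon$, a union bound shows that every submatrix of $X$ with $(1-\epsilon)n$ rows has smallest singular value $\gtrsim\sqrt n$. In particular, $\hat z$ is within $o(1)$ of the fit of $\varepsilon_1$.

Let $K$ be the inverse on $\cV$ of $P\diag\{\psi''(\hat z)\}P$, extended by zero to $\cV^\perp$. Its norm is $O(1)$. Write $X=Q(X^TX)^{1/2}$. The matrix $X^TX$ is independent of $(Q,\varepsilon^\circ)$, which determine $\hat z$ and $K$. For a fixed unit vector $x$, $x^T(X^TX)^{-1}x$ has the law $1/\chi^2_{n-p+1}$. So \eqref{sccfacts} is equivalent to
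\begin{equation}\label{AB}
\|\hat z\|^2\to A_0:=(1-\delta)\tau^2/4,\qquad n^{-1}\tr K\to B_0:=(1-\delta)b/4 .
\end{equation}
Thus $A_0/B_0=\alpha(\delta)$.

Write $o_\epsilon(1)$ for a term that vanishes as $n\to\infty$ and then $\epsilon\to0$. Call a bounded family of vectors $w$ \emph{flat} if $\sup_{|I|\le\epsilon n}\|w1_I\|=o_\epsilon(1)$ uniformly. For flat $w$ and $\|x\|\lesssim\epsilon$, we have $\En[(|x|\wedge1)w^2]=o_\epsilon(1)$.

The vector $\hat z$ is flat. To see this, let $\beta_I$ maximize, over a fixed large ball, the null likelihood with the rows in $I$ deleted. The deletion changes $\ell^\circ$ by $O(\sqrt\epsilon)$ on the ball, so $|\beta_I-\hat\beta|\lesssim\epsilon^{1/4}$ by strong concavity. As $\beta_I$ is independent of the deleted rows, a union bound over $I$ gives $\|(X\beta_I)1_I\|^2\lesssim\epsilon\log(e/\epsilon)$.

\paragraph*{The other responses.}
For $c=(c_2,\dots,c_m)$, put $y_c=\sum_{k\ge2}c_k\varepsilon_k$ and $\bar v=(v_2,\dots,v_m)$. We claim that, uniformly over unit vectors $c$, the vectors $Ky_c$ are flat and
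\begin{equation}\label{yc}
\ip{y_c}{Ky_c}=B_0\{1+s(c^T\bar v)^2\}+o(1),\qquad \ip{y_c}{\hat z}=o(1).
\end{equation}
Since $\E[\varepsilon_k\mid X]=\tanh(\sqrt{S/n}\,v_kz^*)$ and $\|v\|_\infty\to0$,
\[
y_c=\sqrt{S/n}\,(c^T\bar v)z^*+\eta_c+o(1),\qquad \eta_c=\sum_{k\ge2}c_k(\varepsilon_k-\E[\varepsilon_k\mid X]).
\]
Given $(X,\varepsilon^\circ)$, the coordinates of $\eta_c$ are independent, centered and $O(1)$-sub-Gaussian. Their variances are at most $1$ and average to $1-o(1)$. Apply the Hanson--Wright and Hoeffding inequalities on a net of $9^m=e^{o(n)}$ vectors $c$. This gives $\ip{\eta_c}{K\eta_c}=B_0+o(1)$, and shows that $\ip{\eta_c}{Kz^*}$ and $\ip{\eta_c}{\hat z}$ are $o(1)$, uniformly in $c$.

Given $(\cV,\varepsilon^\circ)$, the direction of $z^*$ is uniform in $\cV$, and $\|z^*\|\to1$. Hence $\ip{z^*}{Kz^*}\to B_0/\delta$ and $\ip{z^*}{\hat z}\to0$. Together these prove \eqref{yc}. Conditionally, $K\eta_c$ and $Kz^*/\|z^*\|$ are $O(1)$-sub-Gaussian vectors, so flatness follows from a union bound over $I$ and the net.

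\paragraph*{Proof of (i).}
Near $\hat ze_1^T$, the rank one matrices are $z(1,c^T)$ with $z=\hat z+\Delta$. In these coordinates the normalized log-likelihood ratio is
\[
\ell(z,c)=\ell^\circ(z)+\ip{y_c}z-\sum_{k\ge2}\En\psi(c_kz)+\ip{\varepsilon_1-\varepsilon^\circ}z .
\]
Suppose $\|\Delta\|^2+|c|^2=\epsilon^2$. The last term and $\ip{y_c}{\hat z}$ are $o(1)$. Since $\hat z$ is flat,
\[
\sum_{k\ge2}\En\psi(c_kz)\ge\tfrac12(1-O(\epsilon))|c|^2\,\En[z^2\wedge\epsilon^{-1}]=\tfrac12|c|^2(A_0-o_\epsilon(1)).
\]
Consider the strongly concave function $\Delta\mapsto\ell^\circ(\hat z+\Delta)-\ell^\circ(\hat z)+\ip{y_c}\Delta$. By Taylor expansion and flatness of $Ky_c/|c|$, at $\Delta=Ky_c$ its gradient is $o_\epsilon(1)\epsilon$ and its value is $\frac12\ip{y_c}{Ky_c}+o_\epsilon(1)\epsilon^2$. Using \eqref{yc}, for some $c_0>0$,
\[
\ell(z,c)-\ell(\hat z,0)\le-\tfrac12\{A_0-(1+s)B_0\}|c|^2-c_0\|\Delta-Ky_c\|^2+o_\epsilon(1)\epsilon^2+o(1).
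\]
Suppose $1+s<\alpha(\delta)$. Since $\|Ky_c\|\lesssim|c|$, the right side is negative on the whole sphere, for every small fixed $\epsilon$ and large $n$. The open ball therefore contains a local optimum. Let $\epsilon\to0$ slowly. The feature of the resulting optimum is $\hat z+o(1)$, and $\ip{\hat z}{z^*}\to0$.

\paragraph*{Proof of (ii).}
Put $d=\bar v/|\bar v|$ and $w=Ky_d$. At any point $(z,c)$ within $\epsilon$ of $(\hat z,0)$, the second derivative of $\ell$ in the direction $(w,d)$ is
\[
-\En[\psi''(z)w^2]+2\ip{y_d}w-\sum_{k\ge2}\En\big[\psi''(c_kz)(d_kz+c_kw)^2+2d_k\psi'(c_kz)w\big].
\]
Since $w$ is flat, the first term is $-\ip{y_d}{Ky_d}+o_\epsilon(1)$. Since $\psi''\le1$ and $|\psi'(t)|\le|t|$, the sum is at most $\|\hat z\|^2+O(\epsilon)$. So the second derivative is at least $(1+s)B_0-A_0-o_\epsilon(1)$. This is positive for small $\epsilon$ when $1+s>\alpha(\delta)$.

\paragraph*{Proof of (iii).}
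Here least squares is applied to $E=[\varepsilon_1,\dots,\varepsilon_m]$. The argument for \eqref{yc}, with $P$ in place of $K$, gives uniformly over unit vectors $c\in\R^m$
\[
\|PEc\|^2=\delta\{1+s(c^Tv)^2\}+o(1),\qquad \ip{PEc}{z^*}=\sqrt{\delta s}\,c^Tv+o(1).
\]
The least squares feature is $PEc$ for the $c$ that maximizes the first expression. If $s>0$ this $c$ has $(c^Tv)^2\to1$. The claim follows, and for $s=0$ it is immediate.

\paragraph*{Proof of (iv).}
Put $V=b\mu(U)/\tau>0$. By Gaussian integration by parts, \eqref{scc} says that $\E V^2=\E[\xi V]=\delta$. Since $U=\tau(\xi-V)$,
\begin{equation}\label{stat}
\E[U\mu(U)]=0 .
\end{equation}
Let $\phi(x)=x+(b/2)\tanh(x/2)$, an odd function, so that $\tau\xi=\phi(U)+b/2$. The density of $U$, multiplied by $\mu(x)$, equals a positive even function times $\exp\{x/2-b\phi(x)/(2\tau^2)\}$. If $b\ge\tau^2$, this odd exponent is negative for $x>0$. Then $\E[U\mu(U)]<0$, contradicting \eqref{stat}. Hence $\alpha(\delta)>1$.

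Now let $\delta\uparrow1/2$ and put $\lambda=b/\tau$. We have $\E(V-\xi_+)^2\le1/2-\delta$ and $V\le\lambda$, so $\lambda\to\infty$. Also $b\ge4\delta\ge1$ by \eqref{scc}. For large $\lambda$, the event $1\le\xi\le2$ therefore implies $U\le-1/4$, and then $\mu(U)=(\xi-U/\tau)/\lambda\ge1/\lambda$. So the negative part of $U\mu(U)$ has mean $\gtrsim1/\lambda$.

On the other hand, $U>0$ requires $\xi>\lambda/2$, and $U\le\tau\xi$. So the positive part has mean $\lesssim\tau e^{-\lambda^2/8}$. By \eqref{stat},
\[
\alpha(\delta)=\tau/\lambda\gtrsim\lambda^{-2}e^{\lambda^2/8}\to\infty .
\]
The proof is complete. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Anderson, T. W. (1951). Estimating linear restrictions on regression coefficients for multivariate normal distributions. \emph{Ann. Math. Statist.} 22, 327--351.
\item Asgari, K., Montanari, A. and Saeed, B. (2025). Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv:2502.01953.
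\item Bai, Z. D. and Yin, Y. Q. (1988). Convergence to the semicircle law. \emph{Ann. Probab.} 16, 863--875.
\item Baik, J., Ben Arous, G. and P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33, 1643--1697.
\item Baldi, P. and Hornik, K. (1989). Neural networks and principal component analysis: learning from examples without local minima. \emph{Neural Networks} 2, 53--58.
\item Benaych-Georges, F. and Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Adv. Math.} 227, 494--521.
\item Bunea, F., She, Y. and Wegkamp, M. H. (2011). Optimal selection of reduced rank estimators of high-dimensional matrices. \emph{Ann. Statist.} 39, 1282--1309.
\item Bura, E., Duarte, S., Forzani, L., Smucler, E. and Sued, M. (2018). Asymptotic theory for maximum likelihood estimates in reduced-rank multivariate generalized linear models. \emph{Statistics} 52. arXiv:1710.04349.
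\item Cordeiro, G. M. (1983). Improved likelihood ratio statistics for generalized linear models. \emph{J. Roy. Statist. Soc. B} 45, 404--413.
\item Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. I, 317--366.
\item Ha, W., Liu, H. and Barber, R. F. (2020). An equivalence between critical points for rank constraints versus low-rank factorizations. \emph{SIAM J. Optim.} 30, 2927--2955.
\item Kargin, V. (2015). On estimation in the reduced-rank regression with a large number of responses and predictors. \emph{J. Multivariate Anal.} 140. arXiv:1409.6779.
\item Maillard, A., Ben Arous, G. and Biroli, G. (2020). Landscape complexity for the empirical risk of generalized linear models. In \emph{Mathematical and Scientific Machine Learning}. arXiv:1912.02143.
\item Molina, M. I. (2005). Nonlinear surface impurity in a semi-infinite lattice. \emph{Phys. Rev. B} 71, 035404.
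\item Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} 16, 356--366.
\item She, Y. (2013). Reduced rank vector generalized linear models for feature extraction. \emph{Statistics and Its Interface} 6, 197--209.
\item Srebro, N. and Jaakkola, T. (2003). Weighted low-rank approximations. In \emph{Proc. 20th ICML}, 720--727.
\item Sur, P., Chen, Y. and Cand\`es, E. J. (2019). The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. \emph{Probab. Theory Related Fields} 175, 487--558. Theorem numbers refer to arXiv:1706.01191.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Yee, T. W. and Hastie, T. J. (2003). Reduced-rank vector generalized linear models. \emph{Statistical Modelling} 3, 15--41.
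\item Zhang, H., Milzarek, A., Wen, Z. and Yin, W. (2019). On the geometric analysis of a quartic-quadratic optimization problem under a spherical constraint. arXiv:1908.00745.
\end{list}

\end{document}
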